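# From Boundedness to Restricted Isometry for Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A structurally-subsampled unitary matrix is obtained by adding the rows of a $p\times p$ unitary matrix $U$ in blocks of length $k$, with random signs, and keeping $n$ of the $p/k$ sums at random. Existing analyses of its restricted isometry property (RIP) bound $n$ for the worst $U$ of a given coherence. We ask what determines $n$ for an individual $U$ and, in particular, whether the upper half of the RIP forces the lower half. We show that it does, in the following sense. Suppose that with $n_0$ rows the matrix is bounded on $S$-sparse vectors, in expectation, by an arbitrary constant. Then its expected isometry constant is below any fixed $\delta$ with $O(n_0+\mu^2S\log(ep/S))$ rows, provided that many blocks exist. Here $\mu$ is at most the coherence of $U$, and the implied constant does not depend on $U$ or $k$. We also characterize boundedness by a formula in which the $k$ signs of each block are replaced by one scalar. For maximally incoherent $U$, this identifies the RIP threshold up to constant factors. Examples show that the converse implication fails, and that general subgaussian weights cannot replace the signs. As an application, we reduce the pilot requirement for the RIP in sparse multiple-antenna channel estimation to a single-antenna quantity.

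## I. INTRODUCTION

### A. Background

Let $\Sigma$ be the set of $S$-sparse vectors in $\mathbb C^d$ with $\|x\|_2\le1$. For a Hermitian matrix $M$, write $\|M\|_{T,S}=\max_{x\in\Sigma}|x^*Mx|$, as in [1].

*Definition 1:* The restricted isometry constant of order $S$ of a matrix $A$ is $\delta_S(A)=\|A^*A-I\|_{T,S}$.

A small isometry constant guarantees stable recovery of sparse signals [2]. It comprises two inequalities, $\|Ax\|_2^2\le(1+\delta_S)\|x\|_2^2$ and $\|Ax\|_2^2\ge(1-\delta_S)\|x\|_2^2$. For general matrices the first says nothing about the second.

For randomly subsampled $p\times p$ unitary matrices with entries of equal modulus, a line of work [3]–[5] has reduced the sufficient number of rows to order $S\log(2S)\log(ep/S)$. Walsh matrices require this many over a wide range of $S$ [6], while other matrices require fewer. Coherence alone therefore does not determine the number of rows.

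### B. Structurally-Subsampled Unitary Matrices

Bajwa, Sayeed, and Nowak [1] studied systems that can observe only signed sums of transform coefficients. We allow $U$ to be any $p\times d$ matrix with orthonormal columns, so that $d=p$ is their setting. Let $p=mk$, and divide $\sqrt m\,U$ into consecutive blocks $V_1,\dots,V_m\in\mathbb C^{k\times d}$. Thus $m^{-1}\sum_iV_i^*V_i=I$.

*Definition 2:* Let $\Omega$ be a uniformly random $n$-subset of $\{1,\dots,m\}$, and let $\epsilon_i\in\{\pm1\}^k$ be independent Rademacher vectors, independent of $\Omega$. The structurally-subsampled matrix $A_n$ has rows $n^{-1/2}\epsilon_i^TV_i$, $i\in\Omega$.

Let $\mu$ be the largest Euclidean norm of a column of any $V_i$. Then $1\le\mu\le\mu_U$, where $\mu_U=\sqrt p\max|u_{ij}|$ is the coherence. The sufficient number of rows in [1] has order $\mu_U^2S\log^3p\log^2S$. The case $k=1$ is ordinary subsampling. The case of a Fourier matrix with $n=m$ is the random demodulator [7], [8].

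Our question is the following. *Suppose that $\|A_n^*A_n\|_{T,S}$ is merely bounded, say by $100$. Does the RIP then hold after a constant-factor increase in $n$?* The source of difficulty is that both sampling and mixing can lose logarithmic factors, and we can afford neither loss.

### C. Main Result

The answer involves the functional
$$K(y,t)=\min\{\|y'\|_1+t\|y''\|_2:\ y=y'+y''\},\qquad y\in\mathbb C^k .$$
Let $t_1,\dots,t_m\ge1$ be independent of one another and of $\Omega$, with each $t_i^2-1$ a standard exponential variable. Define
$$\gamma(n)=\mathbb E\max_{x\in\Sigma}\frac1n\sum_{i\in\Omega}K(V_ix,t_i)^2,\qquad 
\gamma_0(n)=\mathbb E\max_{x\in\Sigma}\frac1n\sum_{i\in\Omega}\|V_ix\|_2^2 .$$
Neither quantity involves the signs, and $1\le\gamma_0\le\gamma$. Finally, put
$$H=\mu^2S\log(6d/S),\qquad \mathcal X=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt S\}.$$

*Theorem 1:* There are absolute constants $c_1,c_2\ge1$ such that the following hold for all $U$, $k$, and $1\le S\le d$.

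(i) For every $n\le m$,
$$c_1^{-1}\gamma(n)\le\mathbb E\|A_n^*A_n\|_{T,S}\le c_1\big(\gamma(n)+H/n\big).$$

(ii) Let $\delta\in(0,1)$, $\kappa\ge1$, and
$$c_2\Big(\delta^{-3}\kappa n_0\log^2\frac{2\kappa}{\delta}+\delta^{-4}H\log\frac{2\kappa}{\delta}\Big)\le n\le m.\tag{1}$$
If $\mathbb E\|A_{n_0}^*A_{n_0}\|_{T,S}\le\kappa$, or if $\gamma(n_0)\le\kappa$, then $\mathbb E\,\delta_S(A_n)\le\delta$.

(iii) If (1) holds and only $\gamma_0(n_0)\le\kappa$ is assumed, then
$$\mathbb E\max_{x\in\mathcal X}\big(\|x\|_2^2-\|A_nx\|_2^2\big)\le\delta.\tag{2}$$

Let $N_{\rm RIP}$, $N_{\rm bd}$, and $N_\gamma$ be the least $n$ for which, respectively, $\mathbb E\,\delta_S(A_n)\le\delta$, $\mathbb E\|A_n^*A_n\|_{T,S}\le\kappa$, and $\gamma(n)\le\kappa$. Each is set to $m$ if no such $n\le m$ exists.

*Corollary 1:* Suppose $\mu=1$, $S\ge2$, $\delta\le1/2$, and $\kappa\ge2c_1$. With constants depending only on $\kappa$ and $\delta$,
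$$N_{\rm RIP}\asymp\min\{m,N_{\rm bd}+H\}\asymp\min\{m,N_\gamma+H\}.$$

*Corollary 2:* Let $\tilde A$ consist of $n_0\le m$ uniformly chosen distinct rows of $\sqrt{p/n_0}\,U$, without mixing. If $\mathbb E\|\tilde A^*\tilde A\|_{T,S}\le\kappa/2$, then (1) implies (2), whatever the block length.

*Remark 1:* By (2), with probability at least $1-2\delta$ we have $\|A_nx\|_2^2\ge\|x\|_2^2/2$ whenever $\|x\|_1\le\sqrt S\|x\|_2$. This gives the robust null space property of order $\lfloor S/9\rfloor$, and hence stable $\ell_1$ recovery [2, Th. 4.22].

*Remark 2:* The trivial bound $\gamma(1)\le2\mu^2S$ already shows that $O_\delta(\mu^2S\log(2\mu^2S)\log(2\mu^2d))$ rows suffice for every $k$, if this number is at most $m$. Any better one-sided bound for a particular $U$ can be used in the same way.

The next result shows that Theorem 1 cannot be reversed, and that it depends on the distribution of the mixing weights. Throughout, $C$ and $c$ denote positive absolute constants.

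*Theorem 2:* Let $m-1\equiv3\pmod4$ be prime, let $P$ be the Paley Hadamard matrix of order $m$, and let $4\le S\le\frac14\log_2m$ and $S\log m\le n\le m$.

(i) Let $k=\lceil\log S\rceil$ and $U=m^{-1/2}P\otimes F_k$, where $F_k$ is the unitary Fourier matrix. Then $\gamma_0(n)\le C$, so (2) holds once $n\ge C_\delta S\log m$. However, $\mathbb E\|A_n^*A_n\|_{T,S}\ge cS\log S\log m/n$.

(ii) Let $k=1$ and $U=m^{-1/2}P$. There is a symmetric variable $a$ with $\mathbb Ea^2=1$ and $\mathbb Ee^{a^2}\le5$ such that, if independent copies of $a$ replace the signs, then $\mathbb E\|A_n^*A_n\|_{T,S}\le C$, but $\mathbb E\,\delta_S(A_n)\ge1/2$ whenever $n\le cS\log S\log m$.

### D. Organization

Section II proves Theorem 1 and its corollaries. Section III applies them to channel estimation. Section IV discusses related work and limitations. Theorem 2 is proved in the Appendix.

## II. PROOF OF THE MAIN RESULT

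We regard the worst signal $x$ as a function of the signs and describe it to an observer who does not know them. A description that reveals little about the signs obeys the usual concentration bounds. Blocks that cannot be located cheaply are shown to reappear in a smaller sample, where boundedness controls their energy.

We begin with three elementary facts. First, $K(\cdot,t)$ is a norm, $K(y,t)/t$ is nonincreasing, and $K(y,t)=\|y\|_1$ for $t\ge\sqrt k$. For $t\ge1$,
$$\|y\|_2\le K(y,t)\le\min\{t,\sqrt k\}\|y\|_2.\tag{3}$$

Second, $n\gamma(n)$ is nondecreasing, and $\gamma(n)$ is nonincreasing by Jensen's inequality. The same is true of $\gamma_0$. Sorting coordinates into groups of $S$ gives $\mathcal X\subset2\operatorname{conv}\Sigma$. Let $\Omega_u$ retain each element of $\Omega$ independently with probability $u$. If $\gamma(n_0)\le\kappa$, it follows that
$$\mathbb E\max_{x\in\mathcal X}\sum_{i\in\Omega_u}K(V_ix,t_i)^2\le4\kappa(un+n_0).\tag{4}$$
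If $\gamma_0(n_0)\le\kappa$, then (4) holds with $\|V_ix\|_2$ in place of $K(V_ix,t_i)$.

Third, let $\mathcal U=\{\pm1,\pm\mathrm i\}$, and let $\rho_0$ be uniform on the $4d$ *atoms* $\sqrt{2S}\,\omega e_l$, $\omega\in\mathcal U$. Write $\bar\rho$ for the mean of a distribution $\rho$ on atoms. As in [5], each $x\in\mathcal X$ is the mean of some $\rho_x$ with
$$\mathrm{KL}(\rho_x\|\rho_0)\le\log(6d/S).\tag{5}$$
Indeed, give masses $|\operatorname{Re}x_l|/\sqrt{2S}$ and $|\operatorname{Im}x_l|/\sqrt{2S}$ to the appropriate atoms and spread the rest uniformly. Then use $\mathrm{KL}(\rho\|\rho_0)\le\log(4d\sum_a\rho(a)^2)$.

Our first lemma compares two positive processes.

*Lemma 1:* Let $X$ be finite, let $r$ range over the integer powers of two, and let $s$ range over a countable set. For each $i$ in a finite set, consider sets $X_{rsi}\subset X$, indicators $\zeta_{rsi}$, and a random function $\xi_i:X\to[0,\infty)$, such that
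$$\mathbb E\zeta_{rsi}\le u_s,\qquad \Pr(\xi_i(x)\ge r^2)\ge u_s'\quad\text{for all }x\in X_{rsi}.$$
Suppose the arrays $(\zeta_{rsi})_{r,s}$ are independent across $i$, as are the $\xi_i$. If $\sum_su_s/u_s'\le\Theta$, then
$$\mathbb E\max_x\sum_i\max_{r,s}\zeta_{rsi}\,r^2\,\mathbf 1\{x\in X_{rsi}\}\le(1+2\Theta)\,\mathbb E\max_x\sum_i\xi_i(x).$$

*Proof:* Take the two families independent, and replace the summands one at a time by $(1+2\Theta)\xi_i$. Condition on the other summands, call their sum $F$, and normalize $\max F=0$. Put $F_{rs}=\max_{X_{rsi}}F$. Before the replacement, the expected maximum is at most
$$\sum_su_s\sum_r(F_{rs}+r^2)_+ .\tag{6}$$
Let $M$ be its value afterwards. If $F_{rs}+r^2>0$, testing a maximizer of $F$ on $X_{rsi}$ gives $M\ge2\Theta u_s'r^2$. The inner sum in (6) is therefore at most $\frac43M/(2\Theta u_s')$, so (6) is at most $M$. ∎

From now on, $x\in\mathcal X$ denotes a function of $(\Omega,\epsilon)$, and $y_i=V_ix$. It takes finitely many values, so all lists of scales below are finite.

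A *record* is a sequence of discrete, possibly randomized announcements about $\epsilon$. They are grouped into rounds $j=1,\dots,J$ with deterministic scales $\tau_{j+1}\le\tau_j/2$. Let $O_j$ consist of $\Omega$ and the first $j$ rounds. The *cost* of the record is
$$\mathcal L=\sum_j\tau_j^2\,I(\epsilon;O_j),$$
where $I$ is mutual information. By the chain rule, an announcement in round $j$ adds at most $\frac43\tau_j^2$ times its conditional information to $\mathcal L$.

We use two standard inequalities. The entropy of a discrete variable $Y$ is at most
$$\mathbb E\log(1/w(Y))+\log\textstyle\sum_yw(y)\tag{7}$$
for any positive weights $w$. Also, for an independent copy $\epsilon'$ of $\epsilon$, the Donsker–Varadhan inequality gives
$$\mathbb EF(\epsilon,O_j)\le I(\epsilon;O_j)+\mathbb E\log\mathbb E_{\epsilon'}e^{F(\epsilon',O_j)}.\tag{8}$$

The observer locates blocks by means of noisy tests. Consider a list of items $a$, each with a truth value $\chi_a\in\{0,1\}$ determined by $(\Omega,\epsilon)$ and a threshold $\nu_a\in(0,1]$. Let $\pi_a$ be the conditional probability that $\chi_a=1$, given the record so far. Call $a$ *flagged* if $\pi_a>\nu_a$. To *test* $a$ at rate $\beta\le1/4$ is to announce a bit that equals one with probability $\beta(\nu_a+\chi_a)$.

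*Lemma 2:* Suppose that the items are tested in order, with other announcements allowed between tests.

(a) The test of $a$ has conditional information at most $2\beta\log(e/\nu_a)\,\mathbb E\chi_a$. Announcing $\chi_a$ itself whenever $a$ is flagged adds at most $\log(e/\nu_a)\,\mathbb E\chi_a$.

(b) $\Pr(a\text{ is flagged})\le\mathbb E\chi_a/\nu_a$.

(c) There are indicators $\zeta_a$ with means $2\beta\nu_a$, independent of one another and of $\Omega$, such that
$$\beta\Pr(\chi_a=1,\ a\text{ is unflagged})\le\mathbb E\chi_a\zeta_a.$$

*Proof:* Given the past, the information in the test is at most $\pi_a$ times the divergence of a Bernoulli$(\beta(1+\nu_a))$ law from a Bernoulli$(\beta\nu_a)$ law. This divergence is at most $2\beta\log(2/\nu_a)$. The entropy of $\chi_a$ is at most $\pi_a\log(e/\pi_a)$. This proves (a), and (b) is Markov's inequality.

Given the past, the event that $a$ is unflagged and its bit is one has probability at most $2\beta\nu_a$. Enlarge this event, using only the record and an independent coin, to have conditional probability exactly $2\beta\nu_a$. The resulting indicators satisfy (c). ∎

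The next lemma is what makes our estimates uniform in $k$. Let $\mathbb B_1$ and $\mathbb B_2$ be the unit balls of $\ell_1$ and $\ell_2$ in $\mathbb C^k$.

*Lemma 3:* Suppose that $O_j$ determines a set $D_j\subset\Omega$ and, for $i\in D_j$, quantities $\theta_i\in\mathbb C$, $v_i\in\mathbb C^k$, and $b_i\ge0$. Suppose that the $D_j$ are disjoint and that
$$V_ix\in v_i+\tau_j\mathbb B_2+b_i\mathbb B_1,\qquad i\in D_j.\tag{9}$$
Then, with sums over $\bigcup_jD_j$,
$$\mathbb E\sum_i\operatorname{Re}\theta_i\epsilon_i^T(y_i-v_i)\le2\,\mathbb E\sum_i|\theta_i|b_i+C\sqrt{(H+\mathcal L)\,\mathbb E\|\theta\|_2^2}.$$

*Proof:* Fix $\lambda>0$ and put $\vartheta=\mu^2S/\lambda$. Let $\mathcal P_j$ be the set of distributions on atoms whose means satisfy (9) in rounds $1,\dots,j$. It is closed and convex, and it contains $\rho_x$. Define
$$G_j(\rho)=\sum_{i\in D_j}\operatorname{Re}\theta_i\epsilon_i^T(V_i\bar\rho-v_i),\qquad
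\Phi_j=\max_{\rho\in\mathcal P_j}\Big[\sum_{l\le j}G_l(\rho)-\vartheta\,\mathrm{KL}(\rho\|\rho_0)\Big],$$
with $\Phi_0=0$. The maximizer $\rho_j$ is the information projection of a Gibbs distribution onto $\mathcal P_j$. Csiszár's inequality [9] states that the projection $\rho'$ of $\pi$ onto a convex set satisfies $\mathrm{KL}(\rho\|\pi)\ge\mathrm{KL}(\rho\|\rho')+\mathrm{KL}(\rho'\|\pi)$ on that set. Since $\mathcal P_j\subset\mathcal P_{j-1}$, we obtain
$$\Phi_j-\Phi_{j-1}\le\Xi_j:=\max_{\rho\in\mathcal P_j}\big[G_j(\rho)-\vartheta\,\mathrm{KL}(\rho\|\rho_{j-1})\big].$$

Fix a value of $O_j$ and evaluate $\Xi_j$ at independent signs. Condition on the signs outside $D_j$, which fixes $\rho_{j-1}$. Put $W_j=\sum_{D_j}|\theta_i|^2$ and $Y_j=\sum_{D_j}|\theta_i|b_i$.

Drop the constraint $\rho\in\mathcal P_j$ and apply the Gibbs variational formula and Jensen's inequality. The terms containing $v_i$ have mean zero, and $\|V_ia\|_2^2\le2\mu^2S$ for every atom $a$. Hence the mean of $\Xi_j$ is at most $\mu^2SW_j/\vartheta=\lambda W_j$.

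Next, $\Xi_j$ differs by at most $Y_j$ from
$$\max\Big[\sum_{i\in D_j}\operatorname{Re}\theta_i\epsilon_i^Tz_i-\vartheta\,\mathrm{KL}(\rho\|\rho_{j-1})\Big],$$
where the maximum is over $\rho\in\mathcal P_j$ and $z_i\in\tau_j\mathbb B_2$ with $\|V_i\bar\rho-v_i-z_i\|_1\le b_i$. This is a convex function of the signs with Lipschitz constant $\tau_j\sqrt{W_j}$. By Talagrand's inequality [10], a convex $1$-Lipschitz function $f$ of independent signs satisfies $\log\mathbb Ee^{t(f-\mathbb Ef)}\le Ct^2$.

Apply (8) to $F=\lambda\Xi_j/\tau_j^2$. Under the original law, this gives
$$\mathbb E\Xi_j\le2\mathbb EY_j+C\lambda\mathbb EW_j+\tau_j^2I(\epsilon;O_j)/\lambda.$$
By (5), $\sum_jG_j(\rho_x)\le\Phi_J+H/\lambda$. Sum over $j$ and optimize $\lambda$. ∎

We can now control the blocks whose energy is strongly amplified by the signs.

*Lemma 4:* Let $f_i=\epsilon_i^Ty_i$, let $s_0\ge1$ be a power of two, and put $u=e^{-s_0^2}$. For a sufficiently small absolute constant $c_0$,
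$$\mathbb E\sum_{i\in\Omega}|f_i|^2\,\mathbf 1\{c_0|f_i|>s_0\|y_i\|_2\}\le CH+C\,\mathbb E\max_{z\in\mathcal X}\sum_{i\in\Omega_u}K(V_iz,t_i)^2 .$$

*Proof:* Assign three labels to each block counted on the left:

- the power of two $r_i$ with $r_i\le|f_i|<2r_i$;
- a phase $\omega_i\in\mathcal U$ with $\operatorname{Re}\omega_if_i\ge|f_i|/\sqrt2$;
- the largest power of two $s_i\ge s_0$ with $K(y_i,s_i)\le c_0|f_i|$.

The last label exists by (3), and because $K(y_i,s)=\|y_i\|_1\ge|f_i|$ for large $s$. Its maximality gives
$$K(y_i,s_i)\ge\tfrac12K(y_i,2s_i)>c_0r_i/2.\tag{10}$$

Use items $(r,s,\omega,i)$, where an item is true if it lists the labels of block $i$. Place it in the round of scale $2c_0r/s$, and test it with $\beta=1/4$ and threshold $e^{-3s^2}$. If it is flagged, also announce whether it is true.

Write $R=\mathbb E\sum r_i^2=R_1+R_2$, where $R_1$ comes from flagged true items and $R_2$ from unflagged true items. Lemma 2(a) gives $\mathcal L\le Cc_0^2R$.

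Apply Lemma 3 to the flagged true items, with $\theta_i=\omega_ir_i$, $v_i=0$, and $b_i=2c_0r_i$. Condition (9) holds because $K(y_i,s_i)\le2c_0r_i$. Thus
$$R_1/\sqrt2\le4c_0R_1+C\sqrt{R_1(H+c_0^2R)}.$$
For small $c_0$ this yields $R_1\le CH+R/2$, and so $R\le CH+2R_2$.

Each block has at most one true item. By Lemma 2(c) and (10),
$$R_2\le4\,\mathbb E\max_z\sum_{i\in\Omega}\max_{r,s}\zeta_{rsi}\,r^2\,\mathbf 1\{K(V_iz,s)\ge c_0r/2\}.$$
Here $z$ ranges over the possible values of $x$, and $\zeta_{rsi}$ is the maximum of the four indicators indexed by $\omega$. Conditionally on $\Omega$, apply Lemma 1 with
$$\xi_i(z)=4c_0^{-2}\,\mathbf 1\{i\in\Omega_u\}K(V_iz,t_i)^2,\qquad u_s=2e^{-3s^2},\qquad u_s'=e^{-2s^2}.$$
The value of $u_s'$ is valid since $u\Pr(t_i\ge s)\ge e^{-2s^2}$. The sum $\sum_su_s/u_s'$ is bounded, and $|f_i|^2\le4r_i^2$, so the lemma follows. ∎

The final lemma treats mixing and sampling together. Let either $B_i=\epsilon_i^T$ for all $i$, or $B_i=\sqrt{1+\epsilon_{i1}}\,I_k$ for all $i$. Put
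$$Q_i(y)=\|B_iy\|_2^2-\|y\|_2^2,\qquad E=\mathbb E\max_{z\in\mathcal X}\sum_{i\in\Omega}\|V_iz\|_2^2\ \ge n.$$

*Lemma 5:* Suppose $\gamma_0(n_0)\le\kappa$. Let $\eta>0$ be at most a sufficiently small absolute constant, put $\Lambda=\log(\kappa/\eta)$, and assume
$$n\ge\eta^{-3}\Lambda^2\kappa n_0+\eta^{-4}\Lambda H.\tag{11}$$
Then there is a random set $D\subset\Omega$ such that
$$\Big|\mathbb E\sum_{i\in D}Q_i(y_i)\Big|\le C\eta E,\qquad \mathbb E\sum_{i\in\Omega\setminus D}\|y_i\|_2^2\le C\eta n/\Lambda.\tag{12}$$

*Proof:* **Step 1: the record.** Take decreasing dyadic scales $\tau_j\le2\mu\sqrt S$ covering all possible nonzero values of $\|y_i\|_2$. In round $j$, test the items
$$\chi_{ji}=\mathbf 1\{\tau_j/2<\|y_i\|_2\le\tau_j\},\qquad i\in\Omega,$$
with $\beta=\eta^2/\Lambda$ and $\nu=\eta/(\kappa\Lambda)$. Note that $\mathbb E\sum\tau_j^2\chi_{ji}\le4E$. By Lemma 2(a), the tests cost at most $C\eta^2E$.

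Alongside the tests, run a randomized form of the entropic descent of [5]. Maintain one distribution $\rho$, initially $\rho_0$. At a flagged item $(j,i)$, announce whether $\|V_i(x-\bar\rho)\|_2>\eta\tau_j$. If so, make the following correction and ask again.

Announce a fresh Rademacher vector $g\in\{\pm1\}^k$ and the phase $\omega\in\mathcal U$ maximizing $\operatorname{Re}\omega g^TV_i(x-\bar\rho)$. Then update
$$\rho(a)\ \propto\ \rho(a)\exp\big(\lambda_j\operatorname{Re}\omega g^TV_ia\big),\qquad \lambda_j=c\eta\tau_j/(\mu^2S).$$
With $w_a=\lambda_j\operatorname{Re}\omega g^TV_i(a-\bar\rho)$, the potential $\mathrm{KL}(\rho_x\|\rho)$ changes by
$$-\lambda_j\operatorname{Re}\omega g^TV_i(x-\bar\rho)+\log\sum_a\rho(a)e^{w_a}.$$
By Khintchine's inequality, the first term has conditional mean at most $-\lambda_j\eta\tau_j/\sqrt6$. Since $\sum_a\rho(a)w_a=0$, the second term is at most $\sum_a\rho(a)w_a^2e^{|w_a|}$. Its mean is at most $C\lambda_j^2\mu^2S$, because $|g^TV_i(a-\bar\rho)|$ is subgaussian at scale $\mu\sqrt S\le1/\lambda_j$.

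For small $c$, each correction therefore lowers the potential by at least a constant times $\eta^2\tau_j^2/(\mu^2S)$ in conditional mean. The potential is nonnegative and starts below (5). Hence the process terminates almost surely, and the numbers $M_j$ of corrections in each round satisfy
$$\mathbb E\sum_j\tau_j^2M_j\le CH/\eta^2 .$$

The vectors $g$ carry no information, and each phase carries at most $\log4$. For the yes/no answers, use (7) with weight $\eta^2\nu$ for yes and weight $1$ for no. Together with Lemma 2(b), this gives
$$\mathcal L\le C\eta^2E+C\Lambda H/\eta^2+C\eta^2\nu\cdot E/\nu\le C\eta^2E.\tag{13}$$

**Step 2: the set $D$.** For a flagged item, let $v_{ji}=V_i\bar\rho$ when its corrections end. Let $D_j$ consist of the blocks that are flagged in round $j$, lie in no earlier $D_l$, and satisfy $\tau_j/4\le\|v_{ji}\|_2\le2\tau_j$. Put $D=\bigcup_jD_j$, and put $v_i=v_{ji}$ for $i\in D_j$.

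For such $i$ we have $\|y_i-v_i\|_2\le\eta\tau_j$ and $\|y_i\|_2\ge\tau_j/8$. Hence
$$\mathbb E\sum_j\tau_j^2|D_j|\le64E.\tag{14}$$
Every block whose true item is flagged belongs to $D$. For the others, use Lemma 2(c), followed by Lemma 1 with a single value of $s$ and $\xi_i(z)=4\,\mathbf 1\{i\in\Omega_{2\beta\nu}\}\|V_iz\|_2^2$. By (4) and (11),
$$\mathbb E\sum_{\Omega\setminus D}\|y_i\|_2^2\le C\beta^{-1}\kappa(2\beta\nu n+n_0)\le C\eta n/\Lambda.$$

**Step 3: the approximants.** For a fixed $v$ with $\|v\|_2\le2\tau_j$, the variable $Q_i(v)/\tau_j^2$ is centered and has bounded subexponential norm. Thus $\log\mathbb E\exp(\pm\eta Q_i(v)/\tau_j^2)\le C\eta^2$. Applying (8) in each round, and then (13) and (14), gives
$$\Big|\mathbb E\sum_{D}Q_i(v_i)\Big|\le C\eta\,\mathbb E\sum_j\tau_j^2|D_j|+\mathcal L/\eta\le C\eta E.\tag{15}$$

**Step 4: the errors.** We claim that
$$\mathbb E\sum_D\|B_i(y_i-v_i)\|_2^2\le C\eta^2E.\tag{16}$$
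For the second choice of $B_i$, this follows from (14). For the first, define, for $i\in D_j$,
$$\ell_i=\big\lfloor|\epsilon_i^T(y_i-v_i)|/(\eta\tau_j)\big\rfloor,\qquad\theta_i=\omega_i\ell_i\eta\tau_j,$$
where $\omega_i\in\mathcal U$ is chosen so that $\operatorname{Re}\theta_i\epsilon_i^T(y_i-v_i)\ge|\theta_i|^2/\sqrt2$.

Append these labels to round $j$ of the completed record. For any $\alpha>0$, (7) bounds their conditional entropy by $\mathbb E\sum_{D_j}(\alpha\ell_i^2+C_\alpha)$. With scales $\eta\tau_j$, the enlarged record therefore costs at most
$$\eta^2\mathcal L+\tfrac43\alpha\,\mathbb E\|\theta\|_2^2+C_\alpha\eta^2E.$$
Lemma 3 with $b_i=0$ bounds $\mathbb E\|\theta\|_2^2$ by $C$ times the sum of this cost and $H$. Choosing a small absolute $\alpha$ gives $\mathbb E\|\theta\|_2^2\le C\eta^2E$. Since $|\epsilon_i^T(y_i-v_i)|\le|\theta_i|+\eta\tau_j$, the claim follows.

Finally, consider the seminorms $(\mathbb E\sum_D\|w_i\|_2^2)^{1/2}$ and $(\mathbb E\sum_D\|B_iw_i\|_2^2)^{1/2}$. By (14)–(16), both are at most $C\sqrt E$ at $w=v$, and at most $C\eta\sqrt E$ at $w=y-v$. Replacing $v$ by $y$ in (15) thus changes it by at most $C\eta E$. ∎

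*Proof of Theorem 1:* For the right inequality in (i), apply Lemma 4 with $s_0=1$ to a maximizer $x\in\Sigma$. The blocks not counted there contribute at most $c_0^{-2}n\gamma_0(n)$.

For the left inequality, we use Montgomery-Smith's theorem [11]: there is an absolute $C_0\ge1$ such that
$$\Pr\big(|\epsilon_i^Ty|\ge K(y,t)/C_0\big)\ge C_0^{-1}e^{-C_0t^2},\qquad t>0.$$
The complex case follows from the real case by taking a real or imaginary part. With $t=s/\sqrt{8C_0}$, this gives
$$\Pr\big(C|\epsilon_i^Ty|\ge K(y,s)\big)\ge C_0^{-1}e^{-s^2/8}=:u_s'.$$
With $r$ and $s\ge1$ ranging over powers of two,
$$K(y,t_i)^2\le4\max_{r,s}\mathbf 1\{t_i>s/2\}\,r^2\,\mathbf 1\{K(y,s)\ge r\}.$$
Apply Lemma 1 with $u_s=e^{1-s^2/4}$ on finite subsets of $\Sigma$, and pass to the limit. This proves (i).

For (ii) and (iii), take $\eta=c\delta$, so that (1) implies (11). By (i), it suffices in (ii) to assume $\gamma(n_0)\le\kappa$, after adjusting $c_2$.

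First consider the sampling error
$$\Delta=\mathbb E\max_{z\in\mathcal X}\Big|\sum_{i\in\Omega}\|V_iz\|_2^2-n\|z\|_2^2\Big|.$$
Take an independent copy $\Omega'$ of $\Omega$, and match $\Omega\setminus\Omega'$ uniformly with $\Omega'\setminus\Omega$. Swapping matched pairs preserves the joint law, so symmetrization gives
$$\Delta\le2\,\mathbb E\max_{z\in\mathcal X}\Big|\sum_{i\in\Omega}\epsilon_{i1}\|V_iz\|_2^2\Big|.$$
Apply Lemma 5 with the second choice of $B_i$ to maximizers of this sum and of its negative. We get $\Delta\le C\eta E\le C\eta(n+\Delta)$. Consequently $E\le2n$ and $\Delta\le C\eta n$.

Now let $B_i=\epsilon_i^T$. Since $-Q_i(y)\le\|y\|_2^2$, Lemma 5 gives $\mathbb E\max_{\mathcal X}\sum_\Omega-Q_i(V_iz)\le C\eta n$. Together with the bound on $\Delta$, this proves (iii).

For (ii), let $x$ maximize $\sum_\Omega Q_i(V_ix)$ over $\mathcal X$, and choose a power of two $s_0$ with $\Lambda\le s_0^2\le4\Lambda$. Lemma 4, (4), and (12) give
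$$\mathbb E\sum_{\Omega\setminus D}|f_i|^2\le C\Lambda\,\mathbb E\sum_{\Omega\setminus D}\|y_i\|_2^2+CH+C\kappa(e^{-\Lambda}n+n_0)\le C\eta n.$$
The blocks in $D$ contribute at most $C\eta n$ by (12). Combining the three estimates yields $\mathbb E\,\delta_S(A_n)\le C\eta\le\delta$. ∎

*Proof of Corollary 1:* Theorem 1(ii) gives the upper bounds on $N_{\rm RIP}$. Conversely, suppose $\mathbb E\,\delta_S(A_n)\le1/2$. Then $\mathbb E\|A_n^*A_n\|_{T,S}\le2$ and $\gamma(n)\le2c_1$. Moreover, any matrix with $S\ge2$ and $\delta_S\le1/2$ has at least $cS\log(ed/S)$ rows [2, Cor. 10.8], so $n\ge cH$. ∎

*Proof of Corollary 2:* The chosen rows meet a random number $s\le n_0$ of blocks, with $\mathbb Es\ge m(1-e^{-n_0/m})\ge n_0/2$. Given $s$, these blocks form a uniform subset. Keep one chosen row at random from each; it is uniform within its block. Jensen's inequality gives
$$n_0\,\mathbb E\|\tilde A^*\tilde A\|_{T,S}\ge\mathbb E[s\gamma_0(s)]\ge n_0\gamma_0(n_0)/2.$$
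Now apply Theorem 1(iii). ∎

## III. APPLICATION: PILOTS FOR SPARSE MULTIPLE-ANTENNA CHANNELS

### A. Problem Setup

Consider the multicarrier system of [1], with $N_T$ transmit antennas, $N_o$ subcarriers, and $L\le N_o$ channel taps. Pilots occupy $n$ uniformly chosen subcarriers, and every antenna sends an independent random sign on each pilot. The sensing matrix at a receive antenna is $A_n$, with
$$k=N_T,\qquad m=N_o,\qquad d=LN_T,\qquad V_i=q_i^T\otimes F .$$
Here $q_i=(e^{-2\pi\mathrm i\,il/N_o})_{0\le l<L}$, and $F$ is a unitary Fourier matrix of order $N_T$. In particular, $\mu=1$.

### B. Reduction to a Single Antenna

For blocks of this form, with any vectors $q_i$,
$$\gamma(n)=\mathbb E\max_h\frac1n\sum_{i\in\Omega}\min\{t_i^2,k\}\,|q_i^Th|^2,\qquad
\gamma_0(n)=\mathbb E\max_h\frac1n\sum_{i\in\Omega}|q_i^Th|^2,\tag{17}$$
where $h$ ranges over $S$-sparse unit vectors. We assume $S\le L$.

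To verify (17), split $x$ into components $h_1,\dots,h_k$, one for each column of $F$. Then $\|V_ix\|_2^2=\sum_l|q_i^Th_l|^2$, so (3) gives the upper bounds. If only one component is nonzero, the entries of $V_ix$ have equal modulus. The right inequality in (3) is then an equality, which gives the lower bounds.

Both quantities in (17) describe a single-antenna system. In the first, the pilot powers are independent shifted exponential variables, clipped at $N_T$. Let $N_{\rm fad}$ and $N_{\rm one}$ be the least $n$ at which the two quantities, respectively, are at most $2c_1$, with the value $N_o$ if there is none. Corollary 1, Theorem 1(iii), and Remark 1 give the following.

*Theorem 3:* Let $2\le S\le L$ and $H=S\log(6LN_T/S)$.

(i) For fixed $\delta\le1/2$, the pilot requirement satisfies $N_{\rm RIP}\asymp_\delta\min\{N_o,N_{\rm fad}+H\}$.

(ii) If $C(N_{\rm one}+H)\le n\le N_o$, then with probability at least $0.9$, $\ell_1$ minimization stably recovers every channel with at most $S/9$ nonzero coefficients per receive antenna.

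Thus, up to a constant factor, extra transmit antennas add only $S\log N_T$ pilots to this sufficient count for recovery.

## IV. DISCUSSION

The closest earlier implication of this kind is the lemma of Rudelson and Vershynin [3], on which [1] and [7] rest. It bounds the isometry constant in terms of $\|A^*A\|_{T,S}$, with a coefficient containing several logarithms of $S$ and $p$. Nelson, Price, and Wootters [12] transfer the RIP from an unmixed ensemble to a mixed one. They assume a two-sided estimate, an additional bound on each block, and sufficiently long blocks, and they also lose logarithmic factors. In (1), the only logarithm of a dimension is the one in $H$, which is unavoidable when $\mu=1$.

Because boundedness is easy to transfer, Theorem 1 also yields scaling laws for matrices whose thresholds are unknown. Suppose $\mu=1$, $S\ge2$, and $\mathbb E\,\delta_S(A_{n_0})\le1/2$. Splitting supports gives $\|A^*A\|_{T,\lambda S}\le\lambda\|A^*A\|_{T,S}$ for positive integers $\lambda\le d/S$. Hence $\mathbb E\,\delta_{\lambda S}(A_n)\le\delta$ whenever
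$$C\delta^{-4}\lambda\log^2(2\lambda/\delta)\,n_0\le n\le m.$$

Several ideas in the proof come from earlier work. The use of one entropy budget across all amplitude levels is due to Burstein, Iosevich, and Krause [5]. The principle that a small selector process forces short descriptions underlies the theorem of Park and Pham [13], and our tests are in the spirit of the planting argument in [14]. Bounds of the form (8) were used for adaptive selection in [15] and across scales in [16]. Gaps between the RIP and recovery conditions appear for other ensembles in [17].

Our estimates are in expectation, and the powers of $\delta$ in (1) have not been optimized. The threshold is identified up to constants only when $\mu$ is bounded; otherwise the additive term $H$ may be wasteful. Finally, Theorem 1 reduces the threshold to a one-sided problem without signs, but evaluating that problem for a given $U$, such as a Fourier matrix, remains a separate task.

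## APPENDIX
## PROOF OF THEOREM 2

The matrix $P$ has one row and one column of ones. Its other entries are $\chi(t-l)$ for $t\ne l$ and $-1$ for $t=l$, where $\chi$ is the quadratic character modulo $m-1$. Write $q_i^T$ for its rows.

Weil's bound [18, Th. 5.41] states that the sum of $\chi$ over the values of a nonconstant monic squarefree polynomial of degree $r$ has modulus at most $(r-1)\sqrt{m-1}$. Therefore the entrywise product of between $1$ and $S$ distinct nonconstant columns of $P$ has average at most $3S/\sqrt m$ in modulus. Since $2^S\le m^{1/4}$, each sign pattern on at most $S$ such columns has at most three times its uniform probability. It follows that $\mathbb E\exp(c|q_i^Th|^2)\le C$ for a uniform row and every $S$-sparse unit vector $h$.

Take $\frac12$-nets of the unit spheres on all supports, with at most $(25m)^S$ points in total. For $n$ independent rows, the exponential moment bound gives
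$$\mathbb E\max_h\sum_i|q_i^Th|^2\le C(n+S\log m).$$
These rows include at least $n/2$ distinct ones in expectation. As in the proof of Corollary 2, and using (17), we conclude that $\gamma_0(n)\le C$ in both parts of the theorem.

Let $R=\lfloor\frac12\log m\rfloor$. Since $2^RS\le m$, any $R$ rows are all constant on some common set of $S$ columns. The normalized indicator $h$ of that set satisfies
$$|q_i^Th|^2=S\quad\text{for each of these rows.}\tag{18}$$

For (i), divide $\Omega$ into $R$ groups of size at least $S$. In each group, the largest $t_i^2$ is at least $\log S$ with probability at least $1/2$. Apply (18) to the rows attaining these maxima. By (17), $n\gamma(n)\ge\frac12RS\log S$, and Theorem 1(i) gives the stated lower bound. The assertion about (2) follows from Theorem 1(iii), since $H\le CS\log m$.

For (ii), let $a^2=\log S$ with probability $\varrho=3/(S\log S)$, and let $a^2=(1-3/S)/(1-\varrho)\le1$ otherwise. Then $\mathbb Ea^2=1$ and $\mathbb Ee^{a^2}\le e+3/\log S\le5$. Also,
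$$\mathbb E\|A_n^*A_n\|_{T,S}\le\gamma_0(n)+\varrho S\log S\le C.$$
Let $Y$ count the sampled rows with $a^2=\log S$. If $\varrho n\le R/2$, then Markov's inequality gives
$$\mathbb E\min\{Y,R\}\ge\varrho n\Pr\big(\mathrm{Bin}(n-1,\varrho)\le R-1\big)\ge\varrho n/2.$$
By (18), $\mathbb E\|A_n^*A_n\|_{T,S}\ge\frac12\varrho S\log S=3/2$. Hence $\mathbb E\,\delta_S(A_n)\ge1/2$ for $n\le RS\log S/6$. ∎
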